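\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[text={5.9in,8.6in},centering]{geometry}

\newcommand{\dd}{{\,\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Bayesian estimation of a decreasing density:\\ the best contraction rate at zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sample of size $n$ from a bounded decreasing density $f_0$ on $[0,\infty)$, modelled as a Dirichlet process mixture of uniform densities. For a restricted version of this prior, \citet{JMP} obtained the pointwise contraction rate $n^{-2/9}$, up to a logarithmic factor. They asked whether some base measure gives the rate $n^{-1/3}$ at zero. We show that none does. If $-\infty<f_0'(0)<0$, the best rate at zero over all fixed Dirichlet process priors is exactly $(\log\log n/n)^{1/3}$. An explicit base measure attains it, with no restriction of the prior and no tail condition on $f_0$. The same prior adapts to the flatness of $f_0$ at zero, at the best rate possible for any estimator. We also characterise the base measures that give consistency at zero. Finally, if the concentration parameter grows like $n^{1/3}$, we obtain the rate $n^{-1/3}$, with no logarithmic factor, at every $x\ge0$ where $f_0$ has a finite negative derivative.

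\medskip\noindent
\emph{MSC:} Primary 62G07; secondary 62G20.

\noindent\emph{Keywords:} Dirichlet process mixture, monotone density, boundary estimation, contraction rate, adaptation.
\end{abstract}

\section{Introduction}

\subsection{Setting}
Let $X_1,\dots,X_n$ be independent observations with a bounded decreasing density $f_0$ on $[0,\infty)$. Such data arise when durations are inspected while still in progress. If completed durations have distribution function $H_0$, then under stationarity the elapsed durations have a density $f_0$ proportional to $1-H_0$. Hence $H_0=1-f_0/f_0(0)$, and the mean duration is $1/f_0(0)$. Inference on either quantity requires an estimate of $f_0(0)$.

Decreasing densities are the scale mixtures of uniform densities,
\begin{equation}\label{eq:mix}
f_G(x)=\int\theta^{-1}\ind_{[0,\theta]}(x)\dd G(\theta),\qquad x\ge0,
\end{equation}
with $G$ a probability measure on $(0,\infty)$. We study the prior $\Pi$ under which $f=f_G$ and $G\sim DP(G_0,\alpha)$, the Dirichlet process with base measure $G_0$ and concentration parameter $\alpha$ \citep{Ferguson}. Our question is how fast the posterior of $f(x)$, and in particular of $f(0)$, can approach the true value.

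\subsection{Literature overview}
The maximum likelihood estimator is inconsistent at zero \citep{WS}. If $f_0'(0)$ is finite and negative, the rate $n^{-1/3}$ can be recovered by penalisation \citep{SW}, or by evaluating the estimator at a distance of order $n^{-1/3}$ from the origin \citep{KL}. This is also the minimax rate at interior points; see \citet{GJ}.

For the prior $\Pi$, \citet{Salomond} proved nearly optimal rates in $L_1$, and the rate $(\log n/n)^{2/9}$ at points $x>0$. The work closest to ours is \citet{JMP}. They assume that $G_0$ has a positive density $g_0$ satisfying
\begin{equation}\label{eq:JMPbase}
\underline k\,e^{-\underline a/\theta}\le g_0(\theta)\le\theta^{\overline a}\quad\text{for small }\theta,
\end{equation}
with positive constants, that $f_0'$ is bounded near zero, and that $f_0$ has a stretched exponential tail. Their main theorem gives the rate $n^{-2/9}(\log n)^{p}$, $p>1/3$, at each $x\ge0$ with $f_0'(x)<0$. In that theorem the prior is restricted to densities with $f(0)-f(y)\lesssim(\log n)^py$ for $y\lesssim n^{-2/9}$. In their discussion they leave open whether, for a given density, some base measure yields the rate $n^{-1/3}$ at zero.

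Related results concern global losses or other procedures. \citet{Martin} obtains global rates for an empirical prior, and \citet{WG} for $k$-monotone densities. \citet{CG} project a histogram posterior onto the monotone functions, and derive the optimal global rate and the coverage of credible intervals at interior points. We know of no published improvement of the rate of \citet{JMP} at zero. The rates $(\log\log n/n)^{\beta/(2\beta+1)}$ that appear below were found by \citet{CK} in another boundary problem, the adaptive frequentist estimation of a tail index.

\subsection{Approach}
The exponent $2/9$ results from comparing local tests with a global lower bound on the marginal likelihood. The limitations of that method for pointwise losses are analysed by \citet{HRS}. We use neither ingredient. Instead we write $G$ as a normalised gamma process, and compute how the posterior weight changes when one jump of the density is inserted or resized. Gamma and Poisson process calculus are established tools for describing such posteriors \citep{LW,James}. Here they are used to derive local, nonasymptotic inequalities.

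The following heuristic explains the results. For the posterior to place a jump in $[t,2t]$, the gain in log likelihood must exceed the cost
\begin{equation}\label{eq:L}
L(t)=-\log G_0[t,2t]\in[0,\infty].
\end{equation}
If $f_0'(0)<0$, the gain is of order $nt^3$. So the error at zero should be of the order $t$ at which $nt^3\asymp L(t)$. This favours base measures with much mass near zero. However, $f(0)$ is finite only if $\log(1/\theta)$ is $G_0$-integrable near zero, and this forces $L(t)\ge\log\log(1/t)$ for small $t$.

\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{th:upper} bounds the rate at zero in terms of $L$, for the unrestricted prior and without tail conditions. Under the assumptions of \citet{JMP} it improves $n^{-2/9}(\log n)^p$ to $n^{-1/4}$. For the base density
\begin{equation}\label{eq:logt}
g_0(\theta)=\theta^{-1}(2+\log^2\theta)^{-3/2},\qquad\theta>0,
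\end{equation}
it gives $(\log\log n/n)^{1/3}$. It also leads to a necessary and sufficient condition for consistency at zero.
\item Theorem \ref{th:lower} shows that no fixed pair $(G_0,\alpha)$ does better, even if it is chosen with knowledge of $f_0$. This answers the question of \citet{JMP} in the negative.
\item If $f_0(0)-f_0(x)\lesssim x^\beta$, the prior based on \eqref{eq:logt} attains $(\log\log n/n)^{\beta/(2\beta+1)}$ for every $\beta>0$. No estimator does better uniformly over an interval of values of $\beta$ (Proposition \ref{pr:adapt}).
\item Theorem \ref{th:cube} shows that if $\alpha$ may depend on $n$, the rate $n^{-1/3}$ is attained at zero and at interior points, by a single sequence of priors.
\end{itemize}

\subsection{Outline}
Section \ref{sec:upper} contains the upper bounds at zero, and Section \ref{sec:lower} the matching lower bounds. Section \ref{sec:cube} treats a growing concentration parameter. The posterior inequalities used in these sections are proved in the appendices.

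\subsection{Frequently used notation}
We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if $b_n/a_n$ is bounded too. The set of bounded nonincreasing densities on $[0,\infty)$ with $f(0)=f(0+)$ is $\cF$. For the true density $f_0\in\cF$ we put $m=f_0(0)$. Its distribution function is $F_0$, and $\PP_0$, $\EE_0$ refer to the sample $X^n=(X_1,\dots,X_n)$. The empirical distribution function is $\FF_n$, and we set $N=n\FF_n$ and $A=\alpha G_0$. Finally,
\[
z(t,d)=\frac{ntd^2}{m},\qquad \rho_n(\beta)=\Big(\frac{\log\log n}{n}\Big)^{\beta/(2\beta+1)}.
\]

\section{Posterior contraction rates at zero}\label{sec:upper}

Throughout, $G_0$ is a probability measure on $(0,\infty)$, possibly with atoms, such that $G_0[y,\infty)>0$ whenever $F_0(y)<1$. This is needed for the posterior to be defined for all $n$, and it is automatic if $G_0$ has unbounded support. Except in Section \ref{sec:cube}, limits are taken with $G_0$ and $\alpha$ fixed.

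\begin{ass}\label{ass:base}
The base measure satisfies
\begin{itemize}
\item[(i)] $\int_{(0,1)}\log(1/\theta)\dd G_0(\theta)<\infty$;
\item[(ii)] $G_0(0,t)>0$ for every $t>0$.
\end{itemize}
\end{ass}

\begin{thm}\label{th:upper}
Let $G_0$ satisfy Assumption \ref{ass:base}, and let $t_n\to0$ and $\eps_n\to0$ be positive sequences with
\[
nt_n\eps_n^2\ge L(t_n).
\]
Then, for every $R\ge1$,
\[
\sup_{f_0}\ \EE_0\Pi\big(|f(0)-f_0(0)|>90R\eps_n\mid X^n\big)\to0,
\]
where the supremum is over $f_0\in\cF$ with $1/R\le f_0(0)\le R$ and $f_0(0)-f_0(2t_n)\le R\eps_n$.
\end{thm}

For the proof we work with an unnormalised density. Let $\{(\theta_j,J_j)\}$ be a Poisson process on $(0,\infty)^2$ with intensity
\[
A(\mathrm d\theta)\,J^{-1}e^{-n\theta J}\dd J,
\]
and put
\[
\nu=\sum_jJ_j\delta_{\theta_j},\qquad\lambda(x)=\nu[x,\infty),\qquad T=\sum_j\theta_jJ_j .
\]
The measure $\mu=\sum_j\theta_jJ_j\delta_{\theta_j}$ is a gamma process with shape measure $A$ and rate $n$. Hence $G=\mu/T\sim DP(G_0,\alpha)$ is independent of $T\sim\mathrm{Gamma}(\alpha,n)$, and $\lambda=Tf_G$.

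Given the data, let $Q$ be the law of the point process that has density proportional to
\[
\prod_{i=1}^n\lambda(X_i)=T^n\prod_{i=1}^nf_G(X_i)
\]
with respect to the Poisson law. This product is almost surely positive. It is integrable because $f_G(x)\le1/x$. Under $Q$, the density $f=\lambda/T$ follows the posterior, and $T\sim\mathrm{Gamma}(n+\alpha,n)$.

We write $\PP=\EE_0Q$ for the joint law of the data and the point process, so that $\PP(f\in\cdot)=\EE_0\Pi(\cdot\mid X^n)$. If $\alpha\lesssim\sqrt n$, then $T=1+O_\PP(n^{-1/2})$. In that case
\begin{equation}\label{eq:norm}
f(x)=\lambda(x)+O_\PP(n^{-1/2})\quad\text{whenever }\lambda(x)=O_\PP(1).
\end{equation}

Under the Poisson law, the Laplace transform of $\lambda(0)$ at $u>0$ is
\[
\exp\Big(-\int\log\Big(1+\frac{u}{n\theta}\Big)A(\mathrm d\theta)\Big).
\]
So $f(0)$ is almost surely finite if Assumption \ref{ass:base}(i) holds, and almost surely infinite otherwise. This is the criterion of \citet{FT}. By absolute continuity the same dichotomy holds under the posterior.

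We need three lemmas, which are proved in Appendix \ref{app:proofs}. They hold for all $n$, $\alpha$, $G_0$ and $f_0\in\cF$. The first two bound $\lambda$ from above and from below at a small positive argument.

\begin{lem}\label{lem:high}
For $s>0$ and $0<d\le m$,
\[
\PP\Big(\lambda(s)>\frac{F_0(s)}s+3d\Big)\le\frac{35+3\alpha}{z(s,d)}.
\]
\end{lem}

\begin{lem}\label{lem:low}
Let $t>0$ and $0<d\le m/10$ satisfy $m-f_0(2t)\le d$ and $z=z(t,d)\ge1$. Then, with $C_\alpha$ depending only on $\alpha$,
\[
\PP\big(\lambda(t/2)\le m-44d\big)\le C_\alpha\big(z^{-1/4}+e^{L(t)-z}\big).
\]
\end{lem}

The third controls the rise of $\lambda$ between such an argument and the origin. It takes over the role of the restriction on the prior in \citet{JMP}.

\begin{lem}\label{lem:flat}
Let $0\le r<s$ and $0<\delta\le d\le m/2$, and suppose $z=z(s,d)\ge1$. Then
\[
\PP\big(\lambda(s)\ge m-d,\ \lambda(r)-\lambda(s)>\delta\big)\le\frac{32}z+e^{8z}\int_{[r,s)}\Big(2+\log\frac{4ds}{\delta\theta}\Big)A(\mathrm d\theta).
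\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We let $f_0$ vary with $n$ in the stated class. Put $d_n=2R\eps_n$ and $z_n=z(t_n,d_n)$. Then $z_n\ge2L(t_n)$, and $L(t_n)\to\infty$ because $t_n\to0$. By Lemma \ref{lem:low},
\begin{equation}\label{eq:step1}
\PP\big(\lambda(t_n/2)>m-44d_n\big)\to1 .
\end{equation}
Since $\lambda$ is nonincreasing, this bounds $\lambda(0)$ from below.

For the upper bound, fix $K\ge1$ and let $s_n=Kt_n/z_n$. Then $z(s_n,d_n)=K$, and $s_n\le t_n/2$ for large $n$. As $F_0(s)/s\le m$, Lemma \ref{lem:high} gives
\[
\PP\big(\lambda(s_n)>m+3d_n\big)\le(35+3\alpha)/K.
\]
Next apply Lemma \ref{lem:flat} with $r=0$, $s=s_n$, $d=44d_n$ and $\delta=d_n$. Here $z=44^2K$ does not depend on $n$. For large $n$ the integrand $2+\log(176s_n/\theta)$ is at most $\log(1/\theta)$. So the integral tends to zero, by Assumption \ref{ass:base}(i). Together with \eqref{eq:step1} this yields
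\[
\limsup_n\PP\big(\lambda(0)-\lambda(s_n)>d_n\big)\le1/K.
\]
Thus $\limsup_n\PP(\lambda(0)>m+4d_n)\le(36+3\alpha)/K$. The left side does not depend on $K$, so it is zero.

We have shown that $|\lambda(0)-m|\le88R\eps_n$ with probability tending to one. Since $n\eps_n^2\ge L(t_n)/t_n\to\infty$, the theorem follows from \eqref{eq:norm}.
\end{proof}

Let $\cF(\beta,R)$ be the set of $f\in\cF$ with $1/R\le f(0)\le R$ and $f(0)-f(x)\le Rx^\beta$ for $0\le x\le1$.

\begin{cor}\label{cor:loglog}
Suppose $G_0$ has unbounded support and a density with
\begin{equation}\label{eq:heavy}
g_0(\theta)\asymp\theta^{-1}\big(\log(1/\theta)\big)^{-b}\quad(\theta\downarrow0)\quad\text{for some }b>2,
\end{equation}
as is the case for \eqref{eq:logt}. For all $0<\beta_1\le\beta_2<\infty$ and $R\ge1$ there is a constant $C$ such that
\[
\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{f_0\in\cF(\beta,R)}\EE_0\Pi\big(|f(0)-f_0(0)|>C\rho_n(\beta)\mid X^n\big)\to0 .
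\]
\end{cor}

\begin{proof}
Assumption \ref{ass:base} holds since $b>2$. Let $\beta$ vary with $n$ in $[\beta_1,\beta_2]$, and take $t_n=\rho_n(\beta)^{1/\beta}$ and $\eps_n=\sqrt{2b}\,\rho_n(\beta)$. For large $n$,
\[
L(t_n)\le b\log\log(1/t_n)+O(1)\le2b\log\log n=nt_n\eps_n^2 .
\]
Now apply Theorem \ref{th:upper} with $2^{\beta_2}R$ in place of $R$.
\end{proof}

\begin{cor}\label{cor:cons}
If Assumption \ref{ass:base} holds, the posterior of $f(0)$ is consistent at every $f_0\in\cF$. If it fails, and $f_0(x)<f_0(0)$ for all $x>0$, then there is a $\delta>0$ such that $\EE_0\Pi(|f(0)-f_0(0)|>\delta\mid X^n)\to1$.
\end{cor}

\begin{proof}
By (ii), $L(2^{-k})$ is finite for infinitely many $k$. Let $t_n$ tend to zero through these values of $2^{-k}$, so slowly that $L(t_n)/(nt_n)\to0$. Then Theorem \ref{th:upper} applies with $\eps_n=m-f_0(2t_n)+\sqrt{L(t_n)/(nt_n)}$.

If (i) fails, then $f(0)=\infty$ almost surely. If $G_0(0,t)=0$, then $\lambda(0)=\lambda(t)$, while $F_0(t)/t<m$. The claim then follows from Lemma \ref{lem:high}, with $s=t$ and a small fixed $d$, and from \eqref{eq:norm}.
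\end{proof}

\begin{rem}
Condition \eqref{eq:JMPbase} implies Assumption \ref{ass:base} and $L(t)\lesssim1/t$. If $f_0'$ is bounded near zero, Theorem \ref{th:upper} with $t_n=n^{-1/4}$ therefore gives the rate $n^{-1/4}$. By Remark \ref{rem:examples} below, this is the best rate that holds for all base measures satisfying \eqref{eq:JMPbase}.
\end{rem}

\begin{rem}
An interval of posterior mass above $1/2$ contains the posterior median. So the median attains all the upper bounds in this paper. The posterior mean of $f(0)$ is at least $\alpha(\alpha+n)^{-1}\int\theta^{-1}\dd G_0$, as one sees by conditioning on the latent scales. It is infinite under \eqref{eq:heavy}, and also for the priors of Section \ref{sec:cube}.
\end{rem}

\section{Lower bounds on the rate at zero}\label{sec:lower}

\subsection{No base measure gives the rate $n^{-1/3}$}
We now require that $f_0$ decreases near zero with an exact order.

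\begin{ass}\label{ass:f0}
There are positive constants $\beta,c_1,c_2,x_0$ such that
\[
c_1x^\beta\le f_0(0)-f_0(x)\le c_2x^\beta\quad\text{for }0\le x\le x_0.
\]
\end{ass}

This holds with $\beta=1$ if $-\infty<f_0'(0)<0$, and with $\beta=2$ for the half-normal density.

\begin{thm}\label{th:lower}
Let $f_0\in\cF$ satisfy Assumption \ref{ass:f0}. There is a constant $c>0$, depending only on $f_0$, such that for every $\alpha>0$ and every base measure $G_0$,
\[
\limsup_{n\to\infty}\EE_0\Pi\big(|f(0)-f_0(0)|>c\rho_n(\beta)\mid X^n\big)=1 .
\]
\end{thm}

The proof uses the next lemma, which identifies both the order and the sign of the error.

\begin{lem}\label{lem:exact}
Let Assumptions \ref{ass:base} and \ref{ass:f0} hold, and let $\gamma\ge1$. Suppose that, along an infinite set of integers $n$, we have $t_n\to0$ and
\begin{equation}\label{eq:balance}
L(t_n)\le\gamma\Lambda_n,\qquad G_0(0,t_n)\le e^{-\Lambda_n/\gamma},\qquad\text{where }\Lambda_n=nt_n^{2\beta+1}.
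\end{equation}
Then there are constants $0<c<C$, depending only on $f_0$ and $\gamma$, such that along this set
\[
\EE_0\Pi\big(-Ct_n^\beta\le f(0)-f_0(0)\le-ct_n^\beta\mid X^n\big)\to1 .
\]
\end{lem}

\begin{proof}
Since $L(t_n)\to\infty$, also $\Lambda_n\to\infty$. Let $B=\max(2^\beta c_2,\sqrt{2\gamma m})$. For large $n$ we have $m-f_0(2t_n)\le Bt_n^\beta$ and $z(t_n,Bt_n^\beta)\ge2L(t_n)$. With $d_n=44Bt_n^\beta$, Lemma \ref{lem:low} gives
\begin{equation}\label{eq:ex1}
\PP\big(\lambda(t_n/2)>m-d_n\big)\to1 .
\end{equation}

Choose $\eta\in(0,1/2]$ with $8\eta(44B)^2/m\le1/(2\gamma)$, and define
\[
s_n=\eta t_n,\qquad z_n=z(s_n,d_n),\qquad\delta_n=\frac{c_1s_n^\beta}{7(\beta+1)} .
\]
Then $z_n\asymp\Lambda_n$ and $8z_n\le\Lambda_n/(2\gamma)$. The ratio $d_n/\delta_n$ is constant and at least one. By Assumption \ref{ass:f0}, $F_0(s_n)/s_n\le m-7\delta_n$. As $z(s_n,\delta_n)\asymp\Lambda_n$, Lemma \ref{lem:high} shows that
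\begin{equation}\label{eq:ex2}
\PP\big(\lambda(s_n)\le m-4\delta_n\big)\to1 .
\end{equation}

It remains to show that the jumps in $(0,s_n)$ cannot make up this deficit. Fix $K\ge1$ and let $r_n=Ks_n/z_n$, so that $z(r_n,d_n)=K$. Apply Lemma \ref{lem:flat} on $[r_n,s_n)$, with $d=d_n$ and $\delta=\delta_n$. The integrand is $O(\log\Lambda_n)$ there. Hence, by \eqref{eq:balance} and \eqref{eq:ex1},
\[
\PP\big(\lambda(r_n)-\lambda(s_n)>\delta_n\big)\le o(1)+e^{\Lambda_n/(2\gamma)}\,\alpha e^{-\Lambda_n/\gamma}\,O(\log\Lambda_n)\to0 .
\]
Apply the same lemma on $[0,r_n)$. Now $z=K$ is fixed, and the integral tends to zero by Assumption \ref{ass:base}(i). So $\limsup_n\PP(\lambda(0)-\lambda(r_n)>\delta_n)\le32/K$.

Combining these bounds with \eqref{eq:ex1} and \eqref{eq:ex2}, and letting $K\to\infty$, we obtain
\[
\PP\big(m-d_n<\lambda(0)\le m-2\delta_n\big)\to1 .
\]
Since $nt_n^{2\beta}=\Lambda_n/t_n\to\infty$, the lemma follows from \eqref{eq:norm}.
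\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By Corollary \ref{cor:cons} we may suppose that Assumption \ref{ass:base} holds. We construct a subsequence satisfying \eqref{eq:balance} with $\gamma=3$.

Let $p_k=G_0(0,2^{-k})>0$ and $u_k=\log(1/p_k)$. We have
\[
kp_k\log2\le\int_{(0,2^{-k})}\log(1/\theta)\dd G_0(\theta)\to0,
\]
so $u_k\ge\log k$ for large $k$. Because the positive numbers $p_k$ decrease to zero, the series $\sum_k(1-p_k/p_{k-1})$ diverges. Hence infinitely many of its terms are at least $k^{-2}$. For all large $k$ with this property,
\[
G_0[2^{-k},2^{-k+1}]\ge p_{k-1}-p_k\ge k^{-2}p_k\ge p_k^3,
\]
which means that $L(2^{-k})\le3u_k$.

For these $k$ take $n=\lceil2^{k(2\beta+1)}u_k\rceil$ and $t_n=2^{-k}$. For large $k$ these integers are distinct, and $u_k\le\Lambda_n\le3u_k$. So \eqref{eq:balance} holds with $\gamma=3$. Moreover $k\le e^{\Lambda_n}$, and therefore
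\[
\log n=k(2\beta+1)\log2+\log\Lambda_n\le e^{2\Lambda_n}
\]
for large $k$. Thus $\Lambda_n\ge\frac12\log\log n$, and $t_n^\beta=(\Lambda_n/n)^{\beta/(2\beta+1)}>\rho_n(\beta)/2$. The theorem now follows from Lemma \ref{lem:exact}.
\end{proof}

\begin{rem}\label{rem:examples}
For the base measures in the table below, \eqref{eq:balance} holds for all large $n$. Under Assumption \ref{ass:f0}, Lemma \ref{lem:exact} then gives the exact rate along the full sequence.
\[
\begin{array}{l|l|l}
g_0(\theta)\text{ as }\theta\downarrow0,\text{ up to constants}&\Lambda_n&\text{exact rate }t_n^\beta\\ \hline
\theta^{-1}(\log(1/\theta))^{-b},\ b>2&\log\log n&(\log\log n/n)^{\beta/(2\beta+1)}\\
\theta^{a},\ a>-1&\log n&(\log n/n)^{\beta/(2\beta+1)}\\
e^{-1/\theta}&n^{1/(2\beta+2)}&n^{-\beta/(2\beta+2)}
\end{array}
\]
In each case the posterior lies below $f_0(0)$. This agrees with the negative bias of the posterior median in the simulations of \citet[Section 5]{JMP}, for a base measure of the third type.
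\end{rem}

\subsection{The iterated logarithm is necessary for adaptation}
If $\beta$ is known, a histogram with bin width $n^{-1/(2\beta+1)}$ estimates $f_0(0)$ at the rate $n^{-\beta/(2\beta+1)}$. If $\beta$ is unknown, Corollary \ref{cor:loglog} cannot be improved by any procedure. The following statement is the analogue for our model of Theorem 3.10 in the arXiv version of \citet{CK}.

\begin{prop}\label{pr:adapt}
Let $0<\beta_1<\beta_2<\infty$ and $R\ge2$. For every sequence of estimators $\hat m_n$,
\[
\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{f_0\in\cF(\beta,R)}\PP_0\big(|\hat m_n-f_0(0)|>\rho_n(\beta)/8\big)\to1 .
\]
\end{prop}

\begin{proof}
There are $K_n\asymp\log n$ integers $j$ such that $2^{-j}=\rho_n(\beta^{(j)})$ for some $\beta^{(j)}\in[\beta_1,\beta_2]$. For these $j$ let $h_j=2^{-j/\beta^{(j)}}$, so that $nh_j4^{-j}=\log\log n$. Define
\[
f_j=\ind_{[0,1]}+2^{-j-1}\big(\ind_{[0,h_j]}-\ind_{(1-h_j,1]}\big).
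\]
For large $n$ this is a decreasing density. It belongs to $\cF(\beta^{(j)},R)$, because $f_j(0)-f_j(x)\le2^{-j}\ind\{x>h_j\}\le x^{\beta^{(j)}}$ on $[0,1]$.

The events
\[
B_j=\{|\hat m_n-f_j(0)|\le2^{-j}/8\}=\{3/8\le2^j(\hat m_n-1)\le5/8\}
\]
are disjoint. So under the uniform density on $[0,1]$, some $B_j$ has probability at most $1/K_n$. Under that density, the likelihood ratio $\prod_if_j(X_i)$ has second moment $(1+h_j4^{-j}/2)^n\le\sqrt{\log n}$. By the Cauchy--Schwarz inequality, the probability of this $B_j$ under $f_j$ is at most $(\sqrt{\log n}/K_n)^{1/2}$, which tends to zero.
\end{proof}

\section{Pointwise rates with a growing concentration parameter}\label{sec:cube}

Theorem \ref{th:lower} concerns priors that do not change with $n$. The restricted prior of \citet{JMP} does change with $n$. With that freedom, the cost of a jump at scale $n^{-1/3}$ can be kept bounded.

\begin{ass}\label{ass:grow}
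The concentration parameter satisfies $\alpha=\alpha_n\asymp n^{1/3}$. The base measure is fixed, and has a bounded density $g_0$ that is bounded away from zero on every bounded subset of $(0,\infty)$.
\end{ass}

An exponential base measure is an example. We denote the resulting prior by $\Pi_n$.

\begin{thm}\label{th:cube}
Let Assumption \ref{ass:grow} hold and let $f_0\in\cF$. Let $x\ge0$ be a point at which $f_0$ has a finite negative derivative (a right derivative if $x=0$). Then, for every sequence $M_n\to\infty$,
\[
\EE_0\Pi_n\big(|f(x)-f_0(x)|>M_nn^{-1/3}\mid X^n\big)\to0 .
\]
\end{thm}

The proof rests on the following inequalities for fixed data, proved in Appendix \ref{app:proofs}.

\begin{lem}\label{lem:cross}
Let $s,w>0$. For a set $I\subset[0,\infty)$ define
\[
S(y)=ny-N(y)/w,\qquad\kappa(\theta)=S(\theta)-\sup_{y\in I}S(y).
\]
\begin{itemize}
\item[(a)] Let $I=\{0\}$, or let $I\subset(0,s)$ be a compact interval with $A(I)\ge1$. If $\kappa_*=\inf_{\theta\ge s}\kappa(\theta)$ is positive, then
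\[
\EE_Q(\lambda(s)-w)_+\le\frac1{\kappa_*}+\int_{[s,\infty)}\frac{A(\mathrm d\theta)}{\kappa(\theta)} .
\]
\item[(b)] Let Assumption \ref{ass:base}(i) hold, and let $I\subset(s,\infty)$ be a compact interval with $A(I)\ge1$. If $\kappa_*=\inf_{0\le\theta<s}\kappa(\theta)$ is positive, then
\[
\EE_Q(w-\lambda(s))_+\le\frac2{\kappa_*}+\int_{(0,s)}\frac{A(\mathrm d\theta)}{\kappa(\theta)} .
\]
\end{itemize}
\end{lem}

We also use the event
\begin{equation}\label{eq:event}
\cE(x,t,d)=\big\{|(\FF_n-F_0)(y)-(\FF_n-F_0)(x)|\le d\max(t,|y-x|)\text{ for all }y\ge0\big\}.
\end{equation}
By Lemma \ref{lem:emp}, its complement has probability at most $32/z(t,d)$.

\begin{proof}[Proof of Theorem \ref{th:cube}]
Put $v=f_0(x)$, which is positive because $f_0'(x)<0$. Let $t=Kn^{-1/3}$, with the constant $K$ so large that every interval of length $t$ in $(0,x+1]$ has $A$-mass at least one. Define
\[
\Psi(y)=v(y-x)-F_0(y)+F_0(x),\qquad\Psi_n(y)=v(y-x)-\FF_n(y)+\FF_n(x).
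\]
By monotonicity and the condition on $f_0'(x)$, there are constants $c,C>0$ such that, for large $n$,
\begin{equation}\label{eq:Psi}
\Psi(y)\ge c\min(|y-x|^2,1)\ \text{ for }y\ge0,\qquad\Psi(y)\le Ct^2\ \text{ for }|y-x|\le3t .
\end{equation}

Fix $\sigma\in(0,1]$ and $M>0$. We work on $\cE(x,t,Mt)$, which has probability at least $1-32m/(K^3M^2)$. Let $y,\theta\ge0$ satisfy $|y-x|\le3t$ and $|\theta-y|\ge\sigma t$. Then
\[
|\Psi_n(\theta)-\Psi(\theta)|+|\Psi_n(y)-\Psi(y)|\le Mt(|\theta-y|+6t).
\]
With $M'=M+(6M+C+1)/\sigma$, it follows that
\begin{equation}\label{eq:drift}
M't|\theta-y|+\Psi_n(\theta)-\Psi_n(y)\ge t^2+\Psi(\theta).
\end{equation}

We apply Lemma \ref{lem:cross} in three ways:
\[
\begin{array}{l|c|l|l|l}
\text{case}&\text{part}&s&I&w\\ \hline
x>0&\text{(a)}&x&[x-2t,x-t]&v+M't\\
x=0&\text{(a)}&\sigma t&\{0\}&v+M't\\
x\ge0&\text{(b)}&x+t&[x+2t,x+3t]&v-M't
\end{array}
\]
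For large $n$ we have $0<w\le2v$ in each row. Also,
\[
\frac wn\big(S(\theta)-S(y)\big)=(w-v)(\theta-y)+\Psi_n(\theta)-\Psi_n(y).
\]
For $y\in I$ and $\theta$ in the range used by the lemma, this equals the left side of \eqref{eq:drift}. Hence $\kappa(\theta)\ge n(t^2+\Psi(\theta))/(2v)$. By \eqref{eq:Psi} and the boundedness of $g_0$, each bound in the lemma is at most
\[
\frac{2v}n\Big(\frac2{t^2}+\alpha_n\int\frac{\mathrm dG_0(\theta)}{t^2+\Psi(\theta)}\Big)\lesssim\frac1n\Big(\frac1{t^2}+\frac{\alpha_n}t\Big)\lesssim t .
\]
Since $M$ is arbitrary, Markov's inequality gives $(v-\lambda(x+t))_+=O_\PP(t)$. In the same way $(\lambda(x)-v)_+=O_\PP(t)$ if $x>0$. As $\lambda(x)\ge\lambda(x+t)$, the theorem for $x>0$ follows from \eqref{eq:norm}.

For $x=0$ we have obtained
\begin{equation}\label{eq:zero}
(m-\lambda(t))_+=O_\PP(t),\qquad(\lambda(\sigma t)-m)_+=O_\PP(t)\ \text{ for each fixed }\sigma\in(0,1].
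\end{equation}
Let $\eta\in(0,1)$ and $z=32/\eta$. For a constant $B$ put $d=Bt$ and $\sigma=zm/(K^3B^2)$, so that $z(\sigma t,d)=z$. If $B$ is large, then $\sigma\le1$ and $\limsup_n\PP(\lambda(t)<m-d)\le\eta$. Lemma \ref{lem:flat}, with $r=0$, $s=\sigma t$ and $\delta=d$, then yields
\[
\limsup_n\PP\big(\lambda(0)-\lambda(\sigma t)>Bt\big)\le2\eta+(3+\log4)\,e^{8z}\,\|g_0\|_\infty\,\sigma\,\sup_n(\alpha_nt).
\]
The right side is at most $3\eta$ if $B$ is large enough. Since $\eta$ is arbitrary, this and \eqref{eq:zero} give $\lambda(0)-m=O_\PP(t)$. Again \eqref{eq:norm} completes the proof.
\end{proof}

\section{Discussion}
For a fixed Dirichlet process prior and $-\infty<f_0'(0)<0$, the best contraction rate at zero is $(\log\log n/n)^{1/3}$. The iterated logarithm comes from the requirement that $f(0)$ be finite. It is also the factor that any estimator must lose in order to adapt to the flatness of $f_0$. The base density \eqref{eq:logt} attains this rate without tuning. The factor disappears if $\alpha$ grows like $n^{1/3}$.

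We have not determined sharp constants. Our result at interior points requires the growing concentration parameter. Theorem \ref{th:lower} does not cover mixtures of Dirichlet processes, so it leaves open whether a hyperprior on $\alpha$ or $G_0$ can give the rate $n^{-1/3}$ at zero.

\appendix

\section{Some auxiliary results}\label{app:tools}

The first result is a standard peeling bound.

\begin{lem}\label{lem:emp}
For $x\ge0$ and $t,d>0$, the event \eqref{eq:event} satisfies $\PP_0(\cE(x,t,d)^c)\le32/z(t,d)$.
\end{lem}

\begin{proof}
Let $\Delta_r=n\sup_{x\le y\le x+r}|(\FF_n-F_0)(y)-(\FF_n-F_0)(x)|$. The number $B$ of observations in $(x,x+r]$ is binomial, with success probability $p\le mr$. Let $U$ be their Kolmogorov--Smirnov distance to the conditional distribution on that interval, with $U=0$ if $B=0$. Then $\Delta_r\le BU+|B-np|$.

The inequality of \citet{Massart} states that $\PP_0(BU^2>u\mid B)\le2e^{-2u}$. So $\EE_0(BU^2\mid B)\le1$, and $\EE_0\Delta_r^2\le4nmr$.

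If the inequality in \eqref{eq:event} fails for some $y\ge x$, then $\Delta_{2^{j+1}t}>nd2^jt$ for some $j\ge0$. By Markov's inequality this has probability at most $\sum_{j\ge0}8\cdot2^{-j}/z(t,d)=16/z(t,d)$. The case $y\le x$ is symmetric.
\end{proof}

Next we record two identities for $Q$. Write
\[
\ell(\nu)=\sum_{i=1}^n\log\nu[X_i,\infty)-n\int\theta\,\nu(\mathrm d\theta).
\]
We identify $\nu$ with its configuration of points. If $G_0$ has atoms, several points can share a location. We order such points by independent uniform marks. The mark is then regarded as part of $\theta$, and is integrated out along with $A(\mathrm d\theta)$.

\begin{lem}\label{lem:ident}
Let $\varphi$ denote an arbitrary nonnegative measurable function. Then
\begin{equation}\label{eq:mecke}
\EE_Q\sum_j\varphi(\theta_j,J_j,\nu-J_j\delta_{\theta_j})=\EE_Q\iint\varphi(\theta,J,\nu)\,e^{\ell(\nu+J\delta_\theta)-\ell(\nu)}\,\frac{\mathrm dJ}J\,A(\mathrm d\theta).
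\end{equation}
Further, let $I\subset(0,\infty)$ be a compact interval with $a=A(I)>0$. Write $\nu=\nu'+DP$, where $\nu'$ is the part of $\nu$ outside $I$, $D=\nu(I)$, and $P$ is a probability measure on $I$. Under $Q$, the conditional density of $D$ given $(\nu',P)$ is proportional to $D^{a-1}e^{\ell(\nu'+DP)}$. Hence there is a $\sigma$-finite measure $W$ such that
\begin{equation}\label{eq:cond}
\EE_Q\varphi(\nu',P,D)=\int\!\!\int_0^\infty\varphi(\nu',P,D)\,D^{a-1}e^{\ell(\nu'+DP)}\dd D\dd W(\nu',P).
\end{equation}
\end{lem}

\begin{proof}
For a Poisson process $\xi$ with $\sigma$-finite intensity $\zeta$, the Mecke equation \citep[Theorem 4.1]{LP} states that
\[
\EE\sum_{p\in\xi}\psi(p,\xi)=\int\EE\,\psi(p,\xi+\delta_p)\,\zeta(\mathrm dp)\quad\text{for measurable }\psi\ge0.
\]
Applying it to $\varphi$ times the density of $Q$ gives \eqref{eq:mecke}.

Under the Poisson law, $\mu(I)\sim\mathrm{Gamma}(a,n)$ is independent of $\nu'$ and the normalised restriction of $\mu$ to $I$, taken together. That restriction determines $P$, and $\mu(I)=D\int\theta\dd P$. So given $(\nu',P)$, the variable $D$ has density proportional to $D^{a-1}\exp(-nD\int\theta\dd P)$. Multiplying by $\prod_i\lambda(X_i)$ gives the conditional density under $Q$. For $W$, take the $Q$-law of $(\nu',P)$ divided by $\int_0^\infty D^{a-1}e^{\ell(\nu'+DP)}\dd D$.
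\end{proof}

Finally, suppose that $\kappa>0$, $q\ge0$, and $q(u)e^{\kappa u}$ is nonincreasing on $[b,\infty)$. Then $\int_y^\infty q\le q(y)/\kappa$ for $y\ge b$. Integrating over $y$ gives
\begin{equation}\label{eq:excess}
\int_b^\infty(u-b)q(u)\dd u\le\frac1\kappa\int_b^\infty q(u)\dd u .
\end{equation}

\section{Proofs of the posterior inequalities}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Order the points by location, and let $c_j$ be the total size of the points after the $j$th. The intervals $(c_j,c_j+J_j)$ are disjoint. Those with $\theta_j\ge s$ lie in $(0,\lambda(s))$ and have total length $\lambda(s)$. Those with $\theta_j<s$ lie in $(\lambda(s),\lambda(0))$ and have total length $\lambda(0)-\lambda(s)$.

In part (a) put $\Theta=[s,\infty)$ and $b_j=(w-c_j)_+$. In part (b) put $\Theta=(0,s)$ and $b_j=(c_j+J_j-w)_+$. In both cases let $Z=\sum_{\theta_j\in\Theta}(J_j-b_j)_+$. Measuring the parts of the intervals above $w$ in (a), and below $w$ in (b), we find
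\begin{equation}\label{eq:decomp}
\begin{aligned}
(\lambda(s)-w)_+&=Z&&\text{in (a)},\\
(w-\lambda(s))_+&=Z+(w-\lambda(0))_+&&\text{in (b)}.
\end{aligned}
\end{equation}
In both cases $0<b_j<J_j$ means that $w\in(c_j,c_j+J_j)$. This happens for at most one $j$.

\smallskip\emph{Step 1: reduction.}
In each case we shall construct a measure $\widetilde W(\mathrm d\omega)$, and nonnegative functions $b=b(\omega,\theta)$ and $q(J)=q(J;\omega,\theta)$, with three properties.
\begin{itemize}
\item[(P1)] For all measurable $\varphi\ge0$,
\[
\EE_Q\sum_{\theta_j\in\Theta}\varphi(b_j,J_j)=\int_\Theta\int\!\!\int_0^\infty\varphi(b,J)\,\frac{q(J)}J\dd J\ \widetilde W(\mathrm d\omega)\,A(\mathrm d\theta).
\]
\item[(P2)] $\int q(0)\dd\widetilde W=1$ for each $\theta\in\Theta$.
\item[(P3)] $J\mapsto q(J)e^{\kappa(\theta)J}$ is nonincreasing on $[b,\infty)$.
\end{itemize}
Given these, take $\varphi(b,J)=(J-b)_+$ in (P1). Where $b=0$, the innermost integral is at most $q(0)/\kappa(\theta)$, by (P3). Where $b>0$, it is at most $\kappa_*^{-1}\int_b^\infty J^{-1}q(J)\dd J$, by \eqref{eq:excess} applied to $q(J)/J$. Using (P2), and (P1) once more, we get
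\begin{equation}\label{eq:Z}
\EE_QZ\le\int_\Theta\frac{A(\mathrm d\theta)}{\kappa(\theta)}+\frac{\EE_Q\#\{j:\theta_j\in\Theta,\ 0<b_j<J_j\}}{\kappa_*}\le\int_\Theta\frac{A(\mathrm d\theta)}{\kappa(\theta)}+\frac1{\kappa_*}.
\end{equation}

\smallskip\emph{Step 2: part (a) with $I=\{0\}$.}
Take $\omega=\nu$ and $\widetilde W=Q$. Let $c$ be the total size of the points of $\nu$ after $\theta$, and set
\[
b=(w-c)_+,\qquad q(J)=e^{\ell(\nu+J\delta_\theta)-\ell(\nu)}.
\]
Then (P1) is \eqref{eq:mecke}, and (P2) is clear. If $J\ge b$ and $X_i\le\theta$, then $\lambda(X_i)+J\ge c+b\ge w$. So
\[
\frac{\mathrm d}{\mathrm dJ}\log q(J)=\sum_{X_i\le\theta}\frac1{\lambda(X_i)+J}-n\theta\le\frac{N(\theta)}w-n\theta=-\kappa(\theta),
\]
which gives (P3).

\smallskip\emph{Step 3: part (a) with $a=A(I)\ge1$.}
Take $\omega=(\nu',P)$ and $\widetilde W=W$. Let $c$ be the total size of the points of $\nu'$ after $\theta$. No point in $I$ comes after $\theta$. Set
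\[
b=(w-c)_+,\qquad q(J)=\int_0^\infty D^{a-1}e^{\ell(\nu'+DP+J\delta_\theta)}\dd D .
\]
Properties (P1) and (P2) follow from \eqref{eq:mecke} and \eqref{eq:cond}. For $J\ge b$ and $u>0$, compare
\[
\nu_1=\nu'+(D+u)P+J\delta_\theta\quad\text{and}\quad\nu_2=\nu'+DP+(J+u)\delta_\theta .
\]
We have $\nu_2[X_i,\infty)-\nu_1[X_i,\infty)=u\int\ind\{y<X_i\le\theta\}P(\mathrm dy)$. Also $\nu_1[X_i,\infty)\ge w$ if $X_i\le\theta$. By concavity of the logarithm,
\[
\ell(\nu_2)-\ell(\nu_1)\le u\int\Big(\frac{N(\theta)-N(y)}w-n(\theta-y)\Big)P(\mathrm dy)\le-u\kappa(\theta).
\]
Since $a\ge1$, we have $D^{a-1}\le(D+u)^{a-1}$. Integrating over $D$ gives $q(J+u)\le e^{-u\kappa(\theta)}q(J)$, which is (P3). By \eqref{eq:decomp} and \eqref{eq:Z}, part (a) is proved.

\smallskip\emph{Step 4: part (b).}
Apply \eqref{eq:mecke} and \eqref{eq:cond}, and replace the variable $D$ by $H=D+J$. Take $\omega=(\nu',P,H)$, and let $\widetilde W$ be the product of $W$ and Lebesgue measure on $(0,\infty)$. Let $c$ again be the total size of the points of $\nu'$ after $\theta$. Now all points in $I$ come after $\theta$. So (P1) holds with
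\[
b=(c+H-w)_+,\qquad q(J)=(H-J)^{a-1}e^{\ell(\nu_J)}\ind\{J<H\},
\]
where $\nu_J=\nu'+(H-J)P+J\delta_\theta$. Property (P2) follows from \eqref{eq:cond}.

If $b\le J<H$ and $X_i>\theta$, then $\nu_J[X_i,\infty)\le c+H-J\le w$. Hence
\[
\frac{\mathrm d}{\mathrm dJ}\ell(\nu_J)=\int\Big(n(y-\theta)-\sum_{\theta<X_i\le y}\frac1{\nu_J[X_i,\infty)}\Big)P(\mathrm dy)\le\int\big(S(y)-S(\theta)\big)P(\mathrm dy)\le-\kappa(\theta).
\]
As $(H-J)^{a-1}\ind\{J<H\}$ is nonincreasing in $J$, (P3) holds, and so does \eqref{eq:Z}.

It remains to bound the last term in \eqref{eq:decomp}. Condition on $(\nu',P)$, so that $\lambda(0)=\nu'(0,\infty)+D$ is a function of $D$. As long as $\lambda(0)\le w$,
\[
\frac{\mathrm d}{\mathrm dD}\ell(\nu'+DP)\ge\int\Big(\frac{N(y)}w-ny\Big)P(\mathrm dy)\ge\kappa(0)\ge\kappa_*.
\]
Also, $D^{a-1}$ is nondecreasing. So the conditional density of $w-\lambda(0)$ at $u$, multiplied by $e^{\kappa_*u}$, is nonincreasing for $u\ge0$. By \eqref{eq:excess}, $\EE_Q(w-\lambda(0))_+\le1/\kappa_*$.
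\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Let $w=F_0(s)/s+2d$, so that $w\le3m$. The function $F_0(\theta)/\theta$ is nonincreasing. Hence on $\cE(0,s,d)$ we have $\FF_n(\theta)\le(w-d)\theta$ for all $\theta\ge s$. In Lemma \ref{lem:cross}(a) with $I=\{0\}$, this gives $\kappa(\theta)\ge n\theta d/w\ge nsd/(3m)$. So on this event,
\[
Q\big(\lambda(s)>w+d\big)\le\frac1d\,\EE_Q(\lambda(s)-w)_+\le\frac{3(1+\alpha)}{z(s,d)} .
\]
Adding the bound of Lemma \ref{lem:emp} gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Let $I=[t,2t]$. We may suppose that $a=A(I)=\alpha e^{-L(t)}$ is positive. In the notation of Lemma \ref{lem:ident}, let $h(D)=\ell(\nu'+DP)$. This function is concave. The constant $C_\alpha$ may change from line to line.

\smallskip\emph{Step 1: the slope of $h$ is unlikely to be large.}
We claim that
\begin{equation}\label{eq:slope}
Q\big(h'(D+d)\ge3z/d\big)\le3\max(1,1/a)\,e^{-z}.
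\end{equation}
Condition on $(\nu',P)$, and let $U_j=(jd/3,(j+1)d/3]$ for $j\ge0$. Suppose $U_j$ contains a point $D$ with $h'(D+d)\ge3z/d$. By concavity, $h'\ge3z/d$ on $(0,(j+3)d/3]$. Hence $\sup_{U_j}h\le\inf_{U_{j+2}}h-z$. Furthermore,
\[
\int_{U_j}D^{a-1}\dd D\le3\max(1,1/a)\int_{U_{j+2}}D^{a-1}\dd D .
\]
Indeed, the ratio of the two integrals is at most $1$ if $a\ge1$. If $a<1$, it is at most $3$ for $j\ge1$, and at most $3/a$ for $j=0$. So the conditional probability of $U_j$ is at most $3\max(1,1/a)e^{-z}$ times that of $U_{j+2}$. Summing over these $j$ proves \eqref{eq:slope}.

\smallskip\emph{Step 2: large values of $\lambda$ near zero have little effect.}
Define
\[
V(y)=\min\{(\lambda(y)/m-1)_+,1\},\qquad Y=\sum_{X_i\le t}V(X_i).
\]
For $0<u\le1$, Lemma \ref{lem:high} with $s=y$ and $mu/3$ in place of $d$ gives $\PP(V(y)>u)\le C_\alpha/(nmyu^2)$. Integrating the minimum of this bound and one over $u$ gives $\EE V(y)\le C_\alpha(nmy)^{-1/2}$. Thus
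\[
\EE\Big[nm\int_0^tV(y)\dd y\Big]\le C_\alpha\sqrt{nmt}=C_\alpha z^{-1/2}\,ntd .
\]
By \citet{Daniels}, $\PP_0(\sup_{y>0}\FF_n(y)/F_0(y)>u)\le1/u$ for $u\ge1$. So with probability at least $1-z^{-1/4}$, we have $N(y)\le z^{1/4}nmy$ for all $y$. The level sets $\{y\le t:V(y)>u\}$ are intervals starting at zero. Integrating over $u$ therefore gives $Y\le z^{1/4}nm\int_0^tV$ on that event. By Markov's inequality,
\begin{equation}\label{eq:Y}
\PP(Y>ntd)\le C_\alpha z^{-1/4}.
\end{equation}

\smallskip\emph{Step 3: a low value of $\lambda(t/2)$ forces a large slope.}
Suppose that $\lambda(t/2)\le m-44d$, that $Y\le ntd$, and that $\cE(0,t,d)$ occurs. Increasing $D$ by $d$ raises $\lambda$ by at most $d$. So
\[
m\,h'(D+d)\ge\inf_{y\in I}\Big(\sum_{X_i\le y}\frac m{\lambda(X_i)+d}-nmy\Big).
\]
For $u>0$ we have $m/u\ge\max(2-u/m,0)$. Hence every summand is at least $1-d/m-V(X_i)$, and those with $X_i>t/2$ are at least $1-d/m+44d/m$. It follows that
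\[
m\,h'(D+d)\ge\inf_{y\in I}\big(N(y)-nmy\big)-\frac dmN(2t)-Y+\frac{44d}m\big(N(t)-N(t/2)\big).
\]
We have $m-d\le f_0\le m$ on $[0,2t]$, and $d\le m/10$. So on $\cE(0,t,d)$,
\[
\inf_{y\in I}\big(N(y)-nmy\big)\ge-4ntd,\qquad N(2t)\le3ntm,
\]
and
\[
N(t)-N(t/2)\ge nt\Big(\frac{m-d}2-2d\Big)\ge\frac{ntm}4 .
\]
Therefore $m\,h'(D+d)\ge(-4-3-1+11)\,ntd$, that is, $h'(D+d)\ge3z/d$. The lemma now follows from \eqref{eq:slope}, \eqref{eq:Y} and Lemma \ref{lem:emp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $w=m-d\ge m/2$. If $\lambda(r)-\lambda(s)>\delta$, then $\sum_{r\le\theta_j<s}\min(J_j/\delta,1)\ge1$. The event $\{\lambda(s)\ge w\}$ does not involve points to the left of $s$. On this event, for $\theta<s$,
\[
e^{\ell(\nu+J\delta_\theta)-\ell(\nu)}\le q_\theta(J):=(1+J/w)^{N(\theta)}e^{-n\theta J}.
\]
So Markov's inequality and \eqref{eq:mecke} give
\begin{equation}\label{eq:flat1}
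Q\big(\lambda(s)\ge w,\ \lambda(r)-\lambda(s)>\delta\big)\le\int_{[r,s)}\int_0^\infty\frac{q_\theta(J)}{\max(J,\delta)}\dd J\,A(\mathrm d\theta).
\end{equation}
We split the inner integral at $J_\theta=4ds/\theta\ge4d$.

The count $N(\theta)$ is binomial with mean at most $nm\theta$. For $J\le J_\theta$ this gives
\begin{equation}\label{eq:flat2}
\EE_0q_\theta(J)\le\exp\big(n\theta J(m/w-1)\big)\le\exp(4nsd^2/w)\le e^{8z}.
\end{equation}
The integral over $(0,J_\theta)$ thus has expectation at most $e^{8z}(1+\log(J_\theta/\delta))$.

On $\cE(0,s,d)$ we have $N(\theta)\le n(m\theta+ds)\le n\theta(w+J_\theta/2)$. So for $J\ge J_\theta$,
\[
\frac{\mathrm d}{\mathrm dJ}\log q_\theta(J)=\frac{N(\theta)}{w+J}-n\theta\le-\frac{n\theta J_\theta}{2(w+J_\theta)}=-\frac{2nsd}{w+J_\theta}.
\]
Since $1+w/J_\theta\le3m/(4d)$, it follows that on this event
\[
\int_{J_\theta}^\infty\frac{q_\theta(J)}J\dd J\le q_\theta(J_\theta)\,\frac{1+w/J_\theta}{2nsd}\le\frac3{8z}\,q_\theta(J_\theta)\le q_\theta(J_\theta).
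\]
By \eqref{eq:flat2}, the last quantity has expectation at most $e^{8z}$. Take the expectation of \eqref{eq:flat1} over $\cE(0,s,d)$, and bound the probability of the complement by Lemma \ref{lem:emp}. This gives the stated inequality.
\end{proof}

\end{document}
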